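# RANDOM WALK 2-ARMED BANDITS: OPTIMAL REGRET TAILS

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Cesari, Colomboni, Paravalos and Singal consider a bandit in which one arm pays the position of a simple symmetric random walk and the other pays zero. They prove expected regret $\widetilde O(T^{5/6})$ against a clairvoyant oracle. For a known, sufficiently large horizon $T$, we determine up to absolute constant factors which upper tails the regret can have. If $\ell=\ln(1/\delta)$ exceeds an absolute constant, the smallest regret that can be guaranteed with probability $1-\delta$ has order

$$\min\Big\{T,\ \sqrt{T\ell}\,\big(\ln^2T+\ell\ln(1+T^{1/4}/\ell)\big)\Big\}.$$

No policy attains this at all confidence levels, and we give an explicit criterion for the guarantees that can hold together. In particular, the least $B$ for which one policy has regret at most $B\ln(1/\delta)$ with probability $1-\delta$, for every $\delta\le1/e$, is $\Theta(T^{5/6})$. Thus the exponent $5/6$ cannot be improved if an exponential tail is required. Finally, every adaptive randomized policy is dominated, up to an absolute factor in the regret and for all nondecreasing convex losses at once, by a deterministic rule whose waiting time depends only on the last observed value.

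## 1 Setting

We use the model of [1]. Let $\xi_1,\xi_2,\dots$ be independent uniform signs, and put $X_0:=0$ and $X_t:=\xi_1+\dots+\xi_t$. The learner knows the horizon $T$.

**Online Protocol**

In each round $t=1,\dots,T$:

1. The learner either *probes* ($A_t=1$) or *waits* ($A_t=0$).
2. It receives and observes $Y_t:=A_tX_t$.

**Information Structure**

Write $H_t:=(A_1,Y_1,\dots,A_t,Y_t)$. A policy $\pi$ computes $A_t$ from $H_{t-1}$ and a random seed $U$ that is independent of the walk. Its memory and computation are unrestricted.

**Oracle and regret**

The oracle collects $(X_t)_+$ in round $t$, so the regret is the random variable

$$R_T=R_{\rm probe}+R_{\rm wait},\qquad R_{\rm probe}:=\sum_{t=1}^TA_t(X_t)_-,\qquad R_{\rm wait}:=\sum_{t=1}^T(1-A_t)(X_t)_+ .$$

We write $R_T^\pi$ to specify the policy. The *quantile at level* $\ell>0$ and the *tail scale of order* $\gamma\ge0$ are

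$$q_\pi(\ell):=\min\{r\ge0:\ \mathbb P(R_T^\pi>r)\le e^{-\ell}\},\qquad \|\pi\|_\gamma:=\sup_{\ell\ge1}\frac{q_\pi(\ell)}{\ell^{\gamma}} .$$

The orders $\gamma=1$ and $\gamma=1/2$ correspond to sub-exponential and sub-Gaussian regret.

Throughout, $T$ exceeds a sufficiently large absolute constant. The letters $c,C$ denote positive absolute constants that may change between occurrences, and $\asymp$ means equality up to such constants. The absolute constant $\ell_0\ge4$ is fixed in Section 3.3. We set

$$L:=16\ln T,\qquad D_\ell:=\sqrt{T/\ell},\qquad G(\ell):=\sqrt T\,\ell^{3/2}\ln\big(1+T^{1/4}/\ell\big).$$

## 2 Challenges

After observing $-x\le0$, the Shivgorithm of [1] makes its next probe $\max\{1,\lfloor x^2/(2\ln(2/\varepsilon))\rfloor\}$ rounds later. Its authors prove $\mathbb E[R_T]=\widetilde O(T^{5/6})$ and note a lower bound of order $\sqrt T$. Passing from the mean to the tail raises two difficulties.

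1. **Regret can be invisible.** Between two probes the walk may rise far above zero and come back. The learner cannot react to this. It can only prevent it by probing more often.
2. **Confidence levels interact.** Probes that prevent a very rare loss must also be paid for on typical paths. An adaptive policy might try to postpone this cost until the path looks unusual, and a lower bound has to cover that possibility.

The closest earlier model is the Brownian restless bandit of Slivkins and Upfal [2]. They study the long-run expected regret for bounded walks, with nearly matching bounds when a pull reveals the state. Resting an arm for a time set by its last observed gap is an idea found in [1, 2] and, for deterministic drift limits, in [3]. We take the probe/wait decomposition from [1].

Regret tails of *stationary* bandits were studied by Audibert, Munos and Szepesvári [4] and by Salomon and Audibert [5]. Fan and Glynn [6] show that algorithms attaining the Lai–Robbins bound have heavy tails. Simchi-Levi, Zheng and Zhu [7] determine trade-offs between expected regret and tail risk. These works motivate our question. The lower bounds in [6, 7] compare different reward laws, whereas here there is a single known law, and we resample the unobserved parts of the path. We know of no earlier tight bounds on the regret tail in the model of [1].

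## 3 Algorithm

Call $w:[1,\infty)\to[1,\infty)$ *regular* if $w(x)\ge x$, $w$ is nondecreasing, and $w(x)/x^2$ is nonincreasing. An infimum of regular functions is regular.

> **Algorithm** $\mathrm{Wait}(w)$
>
> 1. Probe in round $1$.
> 2. If a probe in round $t$ shows $X_t\ge0$, probe next in round $t+1$.
> 3. If it shows $X_t=-x<0$, probe next in round $t+\lfloor w(x)\rfloor$.

The following regular functions are our building blocks. For $\ell\ge1$ and $r\ge0$, let

$$w_0(x):=\max\Big\{x,\frac{x^2}{L}\Big\},\qquad W_{\ell,r}(x):=\max\Big\{y,\ \frac{y^2}{30\ell},\ \sqrt{\frac{ry}{\ell}}\Big\}\quad\text{with } y:=\max\Big\{x,\frac rT\Big\}.$$

The function $W_{\ell,r}$ is designed to keep the wait regret at $O(r)$ with probability $1-e^{-\ell}$. Its three terms make a rise of height $y$ impossible, too improbable, or affordable, respectively. Rises below $r/T$ are always affordable.

Given a target $q:[1,\infty)\to[0,\infty]$, and with $W_{\ell,\infty}:=\infty$, define

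$$w_q:=\min\Big\{w_0,\ \inf_{\ell\ge1}W_{\ell,q(\ell)}\Big\}.$$

At depth $x$, the rule $\mathrm{Wait}(w)$ pays about $x/w(x)$ per round for its probes. We define its *probing cost at level* $\ell$ by

$$\Phi_\ell(w):=\sqrt{T\ell}\sum_{x=1}^{\lfloor D_\ell\rfloor}\frac{x}{w(x)}+T\max_{D_\ell\le x\le\sqrt{T\ell}}\frac{x}{w(x)}\qquad(1\le\ell\le\sqrt T),$$

and by $\Phi_\ell(w):=T$ for $\ell>\sqrt T$. The main theorem says that a target is achievable, up to constants, exactly when it covers its own probing cost.

**Theorem 3.1 (Achievable tails).** *Let $q:[1,\infty)\to[0,\infty]$.*

*(a) The policy $\sigma=\mathrm{Wait}(w_q)$ satisfies $q_\sigma(\ell)\le C\big(q(\ell)+\Phi_\ell(w_q)\big)$ for all $\ell\ge1$.*

*(b) If some policy $\pi$ satisfies $q_\pi\le q$ on $[1,\infty)$, then $\Phi_\ell(w_q)\le Cq(\ell)$ for all $\ell\ge\ell_0$.*

*(c) For every policy $\pi$, the rule $\sigma=\mathrm{Wait}(w_{q_\pi})$ satisfies $q_\sigma(\ell)\le Cq_\pi(\ell)$ for all $\ell\ge\ell_0$. Moreover, for every nondecreasing convex $\varphi:[0,\infty)\to\mathbb R$,*

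$$\mathbb E[\varphi(R_T^\sigma)]\le\mathbb E[\varphi(CR_T^\pi)].$$

**Theorem 3.2 (One confidence level).** *Uniformly over $\ell\ge\ell_0$,*

$$\inf_\pi q_\pi(\ell)\asymp\min\big\{T,\ \sqrt{T\ell}\,\ln^2T+G(\ell)\big\}.$$

There are four regimes.

| Range of $\ell=\ln(1/\delta)$ | Order of the optimal quantile |
|---|---|
| $\ell_0\le\ell\le\ln T$ | $\sqrt{T\ell}\,\ln^2T$ |
| $\ln T\le\ell\le T^{1/4}$ | $\sqrt T\,\ell^{3/2}\ln(eT^{1/4}/\ell)$ |
| $T^{1/4}\le\ell\le\sqrt T$ | $T^{3/4}\sqrt\ell$ |
| $\ell\ge\sqrt T$ | $T$ |

**Theorem 3.3 (All levels at once).** *For each $\gamma\ge0$, with constants depending only on $\gamma$,*

$$\inf_\pi\|\pi\|_\gamma=\Theta\big(T^{\theta(\gamma)}\big),\qquad \theta(\gamma):=\begin{cases}1,&0\le\gamma\le\frac12,\\[2pt] \frac12+\frac1{1+2\gamma},&\frac12\le\gamma\le1,\\[2pt] \frac12+\frac1{2+\gamma},&\gamma\ge1.\end{cases}$$

*For $\gamma=1$, the optimal order $T^{5/6}$ is attained by $\mathrm{Wait}(w)$ with*

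$$w(x)=\max\big\{x,\ \min\{x^2/L,\ T^{5/12}\sqrt x\}\big\}.$$

*Shivgorithm has $\|\cdot\|_1\ge cT^{7/6}$ for every $\varepsilon\in(0,1)$.*

So the design principle of [1], deciding from the last observation alone, loses only a constant factor. The quadratic waiting function, however, cannot give an optimal exponential tail under any tuning.

**Corollary 3.4 (A small mean forces a heavy tail).** *The following hold for every policy.*

*(a) If $\mathbb E[R_T]\le B\sqrt T$ with $1\le B\le c\sqrt T$, then*

$$\mathbb P\big(R_T>cT^{3/2}/B\big)\ge e^{-CB}\qquad\text{and}\qquad\mathbb P\big(R_T>T^{3/2}\big)\ge e^{-CB^2}.$$

*(b) Fix $B\ge1$ and $\alpha\in(0,1/2)$, and let $T$ be large enough in terms of both. If $\mathbb E[R_T]\le B\sqrt T\ln^2T$, then $\mathbb P(R_T>T^{3/2-\alpha})\ge T^{-CB/\alpha}$.*

### 3.1 Regret Decomposition

In this subsection and the next, fix a regular $w\le w_0$, run $\mathrm{Wait}(w)$, and put $f(x):=x/w(x)$. The two monotonicity conditions give, for every regular $w$,

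$$f(z)\ge f(x)\min\{z/x,\ x/z\}\qquad(x,z\ge1).\tag{1}$$

Let $1=t_1<\dots<t_K\le T$ be the probe times and set $t_{K+1}:=T+1$. The $k$-th *period* consists of the rounds $t_k,\dots,t_{k+1}-1$. Define

$$h_k:=t_{k+1}-t_k,\qquad x_k:=(X_{t_k})_-,\qquad M_k:=\max_{0\le s<h_k}|X_{t_k+s}-X_{t_k}|,\qquad Z_k:=\frac{M_k^2}{h_k}.$$

Then $\sum_kh_k=T$, $M_k<h_k$, and

$$R_{\rm probe}=\sum_kx_k,\qquad R_{\rm wait}\le\sum_{k:\,M_k>x_k}h_kM_k.\tag{2}$$

Both sums will be controlled through

$$\mathcal E:=\sum_kZ_k\,\mathbb I\{Z_k\ge4\ln T\}.$$

**Lemma 3.5.** *For $\ell\ge1$, $\mathbb P(\mathcal E>28\ell)\le e^{-\ell-2}$.*

*Proof.* Condition on the walk up to the stopping time $t_k$. This determines $h_k$, and the maximal Hoeffding inequality gives $\mathbb P(Z_k\ge z)\le2e^{-z/2}$. With $z_0=4\ln T$, the conditional mean of $\exp(Z_k\mathbb I\{Z_k\ge z_0\}/4)$ is therefore at most

$$1+2e^{-z_0/4}+\int_{z_0}^\infty\tfrac12e^{-z/4}\,dz=1+\frac4T .$$

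There are at most $T$ periods, so $\mathbb E[e^{\mathcal E/4}]\le e^4$. Markov's inequality gives the bound $e^{4-7\ell}\le e^{-\ell-2}$. $\square$

### 3.2 Upper Bound

**Bounding the wait regret**

**Proposition 3.6.** *If $w\le W_{\ell,r}$, then $R_{\rm wait}\le29r$ on the event $\{\mathcal E\le28\ell\}$.*

*Proof.* Periods with $M_k\le r/T$ contribute at most $r$ in total to (2). Consider a period with $M_k>\max\{x_k,r/T\}$.

Here $x_k\ge1$ and $x_k<h_k\le w_0(x_k)$. This forces $h_k\le x_k^2/L$, so $Z_k\ge L$. Hence $Z_k$ is a term of $\mathcal E$, and $Z_k\le28\ell$. Also,

$$h_k\le W_{\ell,r}(x_k)\le\max\Big\{M_k,\ \frac{M_k^2}{30\ell},\ \sqrt{\frac{rM_k}{\ell}}\Big\}.$$

The first two terms are smaller than $h_k$. Thus $h_k^2\le rM_k/\ell$, and

$$h_kM_k=Z_k\frac{h_k^2}{M_k}\le\frac r\ell Z_k .$$

These periods contribute at most $r\mathcal E/\ell\le28r$. $\square$

**Bounding the probe regret**

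**Proposition 3.7.** *Always $R_{\rm probe}\le2T$. For $1\le\ell\le\sqrt T$, outside an event of probability at most $3e^{-9\ell/2}$, the inequality $\mathcal E\le28\ell$ implies $R_{\rm probe}\le C\Phi_\ell(w)$.*

*Proof.* We have $x_k\le h_k$ for $k<K$, and $x_K\le T$. This proves the first claim.

Extend $f$ by zero to the nonpositive integers. A period with $k<K$ and $x_k\ge1$ has $h_k=\lfloor w(x_k)\rfloor$ and is of one of three kinds.

- Suppose $x_k\le L$. Then $h_k=x_k$ and $f(x_k)=1$. In at least $x_k/2$ rounds of the period, $-X_t\in[x_k/2,3x_k/2]$. By (1), the sum of $f(-X_t)$ over the period is at least $x_k/4$.
- Suppose $x_k>L$ and $M_k\le x_k/2$. By (1), the same sum is at least $h_kf(x_k)/2\ge x_k/4$.
- Suppose $x_k>L$ and $M_k>x_k/2$. Then $Z_k\ge L/4=4\ln T$ and $x_k\le2\sqrt{h_kZ_k}$. By Cauchy–Schwarz, these values of $x_k$ sum to at most $2\sqrt{T\mathcal E}$.

With $X^*:=\max_{t\le T}|X_t|$, it follows that

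$$R_{\rm probe}\le4\sum_{t<T}f(-X_t)+2\sqrt{T\mathcal E}+X^*.\tag{3}$$

We bound the sum with the discrete Tanaka formula. Put $S:=\sum_{z=1}^{\lfloor D_\ell\rfloor}f(z)$ and $F(j):=\sum_{z=1}^{\lfloor D_\ell\rfloor}f(z)|j+z|$. The function $F$ is $S$-Lipschitz, and

$$F(X_{t+1})-F(X_t)=\xi_{t+1}\frac{F(X_t+1)-F(X_t-1)}2+f(-X_t)\,\mathbb I\{-X_t\le D_\ell\}.$$

The first terms on the right are martingale differences bounded by $S$. Outside an event of probability at most $3e^{-9\ell/2}$, their sum is at least $-3S\sqrt{T\ell}$ and $X^*\le3\sqrt{T\ell}$. Using (1) for depths between $\sqrt{T\ell}$ and $3\sqrt{T\ell}$, we then get

$$\sum_{t<T}f(-X_t)\le6S\sqrt{T\ell}+3T\max_{D_\ell\le x\le\sqrt{T\ell}}f(x)\le6\Phi_\ell(w).$$

Finally, $f(1)=1$ gives $\sqrt{T\ell}\le\Phi_\ell(w)$, which handles the other two terms of (3). $\square$

Since $e^{-\ell-2}+3e^{-9\ell/2}\le e^{-\ell}$, we have proved that for every $\ell\ge1$ and every regular $w$,

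$$w\le\min\{w_0,W_{\ell,r}\}\quad\Longrightarrow\quad q_{\mathrm{Wait}(w)}(\ell)\le29r+C\Phi_\ell(w).\tag{4}$$

### 3.3 Lower Bound

Fix an arbitrary policy $\pi$. We first show that unobserved time intervals carry a risk of loss that no observation can remove. We then show that the walk spends a long time at each negative depth with sufficient probability. During that time the policy has to probe.

**Hidden excursions**

Given an even integer $h$, a *block* is a set of rounds $\{jh+1,\dots,(j+1)h\}\subseteq\{1,\dots,T\}$, with endpoints $jh$ and $(j+1)h$. Given also $y\ge1$, call the block *exposed* if it contains no probe and the walk lies in $[-3y,0]$ at both endpoints. Let $N_{h,y}$ be the number of exposed blocks.

**Lemma 3.8.** *Suppose $128y\le h\le y^2$, and put $p:=\exp(-1600y^2/h)$. Conditionally on $N_{h,y}$, the variable $R_T/(hy)$ stochastically dominates a $\mathrm{Binomial}(N_{h,y},p)$ variable.*

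*Proof.* Fix the seed $U$. By induction on the round, a path produces a given feasible history $H_T$ if and only if it takes the recorded values at the recorded probe times.

Now condition on $U$, on $H_T$, and on the values of the walk at the multiples of $h$. These data determine the exposed blocks. The path is uniform among those with the prescribed values, so its pieces in the exposed blocks are independent random walk bridges. By Lemma 5.3, each piece has $\sum(X_t)_+\ge hy$ with probability at least $p$. The policy waits throughout the block, so this sum is part of its regret. $\square$

A *stretch at depth* $x$ is an integer interval $[t,t']\subseteq[0,T]$ on which the walk stays in $[-3x,-x]$. Its length is $t'-t$.

A stretch of length $s\ge4h$ contains at least $s/h-2\ge s/(2h)$ blocks together with their endpoints. If $y\ge x$, each of these blocks is exposed or contains a probe that costs at least $x$. Hence, for disjoint stretches at depth $x$ of length at least $4h$ each and at least $\tau$ in total,

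$$\text{cost of the probes in the stretches}\ \ge\ x\Big(\frac{\tau}{2h}-N_{h,y}\Big).\tag{5}$$

**Lemma 3.9 (Forced probing).** *Fix $v,x\ge1$ and $s,\tau>0$. Put*

$$r:=q_\pi(v),\qquad y:=\max\{x,4r/\tau\},\qquad V:=\max\big\{y,\ y^2/v,\ \sqrt{ry/v}\big\}.$$

*The following holds outside an event of probability at most $e^{-v/2}$. If the path has disjoint stretches at depth $x$, of length at least $s$ each and at least $\tau$ in total, then the probes in them cost at least*

$$c\,\frac{\tau x}{V}-\frac{\tau x}{\min\{x^2,s\}} .$$

*Proof.* Let $h$ be the least even integer with $h\ge4000V$, so that $h\le4002V$. We prove the claim with $\tau x/(4h)$ as its first term. That bound is negative if $h>\min\{x^2,s\}/4$, so assume otherwise. Then Lemma 3.8 and (5) apply.

Let $n:=\lfloor r/(hy)\rfloor+1$. We have $nhy>r$ and

$$n\ln\frac1p\le1600\Big(\frac{ry}{h^2}+\frac{y^2}{h}\Big)\le1600\Big(\frac v{4000^2}+\frac v{4000}\Big)\le\frac v2 .$$

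Lemma 3.8 gives

$$e^{-v}\ge\mathbb P(R_T>r)\ge e^{-v/2}\,\mathbb P(N_{h,y}\ge n).$$

So, except with probability $e^{-v/2}$, we have $N_{h,y}\le r/(hy)\le\tau/(4h)$. Now apply (5). $\square$

**Summing over depths**

Let $1\le u\le\sqrt T$ and $\eta:=10^{-4}$. Lemmas 5.4 and 5.5 supply two kinds of events, with an absolute constant $C_1\ge1$.

- **Deep event.** For each fixed $x\in[D_u,\sqrt{Tu}]$, with probability at least $e^{-C_1u}$ there is a stretch at depth $x$ of length $\lfloor T/2\rfloor$.
- **Shallow event.** With probability at least $e^{-u}/2$, for every power of four $x\in[4,\eta D_u]$ simultaneously, there are disjoint stretches at depth $x$ of length $x^2/2$ whose total length is at least $\tau_x:=x\sqrt{Tu}/1024$.

The bands $[-3x,-x]$ for different powers of four are disjoint, so their probe costs add. We fix $\ell_0:=4C_1$.

**Proposition 3.10.** *For $\ell_0\le\ell\le\sqrt T$, we have $q_\pi(\ell)\ge c\sqrt{T\ell}\,\ln^2T$.*

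*Proof.* Put $u:=\ell/2$ and consider the powers of four $x\in[T^{1/10},T^{1/8}]$. There are $\asymp\ln T$ of them, and all are below $\eta D_u$.

For each such $x$, let $h$ be the least even integer with $h\ge10^5x^2/\ln T$. Let $y:=x$ and $n:=\lceil\tau_x/(4h)\rceil$. For large $T$ we have $128x\le h\le x^2/8$ and $p\ge T^{-1/20}$. Since $\sqrt{Tu}\ge uT^{1/4}$,

$$np\ge cuT^{3/40}\qquad\text{and}\qquad \frac{hxnp}{2}\ge\frac{\tau_xxp}{8}\ge\sqrt{Tu}\,\ln^2T .$$

Lemma 3.8 and the Chernoff bound yield

$$\mathbb P\big(N_{h,x}\ge n,\ R_T<\sqrt{Tu}\,\ln^2T\big)\le e^{-np/8}.$$

Over all these $x$, the probabilities sum to at most $e^{-u}/4$. Remove the corresponding events from the shallow event. What remains has probability at least $e^{-u}/4>e^{-\ell}$.

On it, either $R_T\ge\sqrt{Tu}\ln^2T$, or $N_{h,x}<\tau_x/(4h)$ for every $x$. In the second case, (5) gives

$$R_T\ge\sum_x\frac{\tau_xx}{4h}\ge c\sqrt{Tu}\,\ln^2T.\qquad\square$$

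The next proposition is the central step. It shows that protection at higher levels must already be paid for at level $\ell$.

**Proposition 3.11.** *Let $\ell_0\le\ell\le\sqrt T$ and $w:=\inf_{v\ge\max\{\ell,\ln T\}}W_{v,q_\pi(v)}$. Then $\Phi_\ell(w)\le Cq_\pi(\ell)$.*

*Proof.* Put $u:=\ell/\ell_0$, $D:=D_u$ and $f(x):=x/w(x)$. We will apply Lemma 3.9 at most $\ln T$ times on one deep or shallow event. Each exceptional event has probability at most

$$e^{-v/2}\le T^{-1/4}e^{-C_1u}.$$

After removing them, probability at least $e^{-C_1u}/4>e^{-\ell}$ remains. A lower bound on $R_T$ that holds there is a lower bound on $q_\pi(\ell)$.

*Deep part.* Fix $x\in[D,\sqrt{Tu}]$ and choose $v$ in the infimum with $W_{v,q_\pi(v)}(x)\le2w(x)$. Apply Lemma 3.9 on the deep event with $s=\tau=\lfloor T/2\rfloor$. Then $y\le12\max\{x,r/T\}$, so $V\le Cw(x)$. The subtracted term is at most $\max\{T/x,x\}\le\sqrt{Tu}$. Therefore

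$$q_\pi(\ell)\ge cTf(x)-\sqrt{Tu}.\tag{6}$$

*Shallow part.* The stretches at depth $x$ fill only a fraction of order $x/D$ of the horizon. To allow for this, we compare them with $w$ at a smaller depth.

For each power of four $x\in[\sqrt D,\eta D]$, put $z:=x^2/D\in[1,x]$, and choose $v$ in the infimum with $W_{v,q_\pi(v)}(z)\le2w(z)$. Apply Lemma 3.9 on the shallow event with $s=x^2/2$ and $\tau=\tau_x=xT/(1024D)$. Since $D/x=x/z$,

$$y\le4096\,\frac xz\max\Big\{z,\frac rT\Big\},\qquad\text{and so}\qquad V\le C\frac{x^2}{z^2}\,w(z).$$

The probes in the band of $x$ thus cost at least $\sqrt{Tu}\,(czf(z)-1)$.

The numbers $z$ form a geometric progression of ratio $16$. Its first term is at most $16$ and its last is at least $\eta^2D/16$. Every integer in $[1,D]$ is therefore within a bounded factor of some $z$, and at most $Cz$ integers are that close to a given $z$. By (1), $\sum_{i=1}^{\lfloor D\rfloor}f(i)\le C\sum_zzf(z)$. Adding the costs of the bands gives

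$$q_\pi(\ell)\ge c\sqrt{Tu}\sum_{i=1}^{\lfloor D\rfloor}f(i)-\sqrt{Tu}\,\ln T.\tag{7}$$

Proposition 3.10 absorbs the subtracted terms in (6) and (7), so $\Phi_u(w)\le Cq_\pi(\ell)$. Lemma 5.1(a) gives $\Phi_\ell(w)\le\sqrt{\ell_0}\,\Phi_u(w)$. $\square$

### 3.4 Combining the Bounds

*Proof of Theorem 3.2.* First let $\ell\le\sqrt T$. In this range $\sqrt{T\ell}\ln^2T+G(\ell)\le2T^{3/4}\sqrt\ell\le2T$.

For the upper bound, take $r=G(\ell)$ and $w=\min\{w_0,W_{\ell,r}\}$. Lemmas 5.1 and 5.2 give $\Phi_\ell(w)\le C(\sqrt{T\ell}\ln^2T+G(\ell))$, and (4) applies.

For the lower bound, by Proposition 3.10 it remains to show $r:=q_\pi(\ell)\ge cG(\ell)$. If $\ell\le\ln T$, this follows from the same proposition. If $r\ge T^{3/4}\sqrt\ell$, it follows from $G(\ell)\le T^{3/4}\sqrt\ell$.

In the remaining case, put $b:=T^{1/4}\sqrt\ell$. Then $r\le T$, $b\ge\ell$ and $b^3\ge r\ell$, so $W_{\ell,r}(x)\le x^2/\ell$ for all $x\ge b$. Proposition 3.11 and Lemma 5.1(c) give

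$$Cr\ge\Phi_\ell(W_{\ell,r})\ge\tfrac12\,\ell\sqrt{T\ell}\,\ln(1+D_\ell/b)=\tfrac12G(\ell).$$

Now let $\ell>\sqrt T$. Then $G(\ell)\ge T/2$ and $q_\pi(\ell)\ge q_\pi(\sqrt T)\ge cT$. The rule with $w(x)=x$ has no wait regret, so its regret never exceeds $2T$. $\square$

*Proof of Theorem 3.1.* Part (a) follows from (4).

For (b), it suffices to take $q=q_\pi$, because $W_{\ell,r}$ is nondecreasing in $r$. If $\ell>\sqrt T$, use Theorem 3.2. Otherwise, split the levels $v$ in the definition of $w_q$ into three groups and use subadditivity from Lemma 5.1(a).

- For $v\le\ln T$ we have $W_{v,q(v)}\ge w_0/2$. Together with $w_0$, this group contributes at most $C\sqrt{T\ell}\ln^2T$.
- For $\ln T<v<\ell$ we proved above that $q(v)\ge cG(v)$. By Lemma 5.2, this group contributes at most $CG(\ell)$.
- The levels $v\ge\max\{\ell,\ln T\}$ contribute at most $Cq(\ell)$, by Proposition 3.11.

By Theorem 3.2, the first two contributions are also at most $Cq(\ell)$.

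The quantile bound in (c) follows from (a) and (b). For the last claim, assume without loss of generality that $\varphi(0)=0$, and let $\zeta$ be a standard exponential variable. Then $q_\pi(\zeta)$ has the law of $R_T^\pi$, and likewise for $\sigma$. Since $q_\sigma(\zeta)\le q_\sigma(\zeta+\ell_0)\le Cq_\pi(\zeta+\ell_0)$,

$$\mathbb E[\varphi(R^\sigma_T)]\le e^{\ell_0}\,\mathbb E[\varphi(CR^\pi_T)]\le\mathbb E[\varphi(e^{\ell_0}CR_T^\pi)],$$

where the second inequality uses convexity. $\square$

We record one consequence. For every policy and every $1\le\lambda\le\sqrt T$,

$$q_\pi(\lambda)\le T^{3/2}/\lambda\quad\text{or}\quad q_\pi(\lambda^2)\le T^{3/2}\qquad\Longrightarrow\qquad q_\pi(\ell_0)\ge c\lambda\sqrt T.\tag{8}$$

Indeed, either hypothesis gives $w_{q_\pi}(\sqrt T)\le T/\lambda$ by the definition of $W$. Then $\Phi_{\ell_0}(w_{q_\pi})\ge\lambda\sqrt T$, and Theorem 3.1(b) applies. Taking $\lambda=T^{1/4}$ shows that no policy attains the rate of Theorem 3.2 at both of the levels $\ell_0$ and $T^{1/4}$.

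*Proof of Theorem 3.3.* Write $\theta=\theta(\gamma)$ and $\lambda:=T^{\theta-1/2}\le\sqrt T$. Then $T=\lambda^{2+\gamma}$ for $\gamma\ge1$, and $T=\lambda^{1+2\gamma}$ for $1/2\le\gamma\le1$.

*Lower bound.* Let $\gamma\ge1/2$. We may assume $\|\pi\|_\gamma\le T^\theta$. The first hypothesis of (8) then holds if $\gamma\ge1$, and the second holds if $\gamma\le1$. Hence $\|\pi\|_\gamma\ge c\ell_0^{-\gamma}T^\theta$. For $\gamma<1/2$, use $\|\pi\|_\gamma\ge\|\pi\|_{1/2}$.

*Upper bound.* For $\gamma\le1/2$, use $w(x)=x$. For $\gamma>1/2$, let $q(v):=T^\theta v^\gamma$. We claim that there is $\beta=\beta(\gamma)\in(0,2]$ with

$$\frac{x^2}{W_{v,q(v)}(x)}\le30\lambda\Big(\frac{x}{\sqrt T}\Big)^{\beta}\qquad(x,v\ge1).\tag{9}$$

If $\gamma\ge1$, the left side is at most $\min\{30v,(x^3v^{1-\gamma}T^{-\theta})^{1/2}\}$. Bound this minimum by the geometric mean with weights $\frac{\gamma-1}{\gamma+1}$ and $\frac2{\gamma+1}$. The powers of $v$ cancel, and we obtain (9) with $\beta=3/(1+\gamma)$.

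If $1/2<\gamma\le1$, put $r=q(v)$ and use $y\ge x^{2-1/\gamma}(r/T)^{1/\gamma-1}$. This gives

$$W_{v,r}(x)^2\ge\frac{ry}v\ge\frac{T^2}{\lambda^2}\Big(\frac x{\sqrt T}\Big)^{2-1/\gamma},$$

which is (9) with $\beta=1+1/(2\gamma)$.

For $\ell\le\sqrt T$, inequality (9) and Lemma 5.1 give

$$\Phi_\ell(w_q)\le C\sqrt{T\ell}\,\ln^2T+C_\gamma\lambda\sqrt{T\ell}+30\lambda\sqrt T\,\ell^{|\beta-1|/2}\le C'_\gamma\,q(\ell).$$

For $\ell>\sqrt T$ we have $q(\ell)\ge T^{\theta+\gamma/2}\ge T$. Theorem 3.1(a) completes the upper bound.

When $\gamma=1$, the regular function $\max\{x,T^{5/12}\sqrt x\}$ lies below every $W_{v,q(v)}$ and satisfies (9) in its place. Its minimum with $w_0$ is the function in the theorem, so (4) gives the same conclusion for that rule. The claim about Shivgorithm is Lemma 5.6. $\square$

*Proof of Corollary 3.4.* Markov's inequality gives $q_\pi(\ell_0)\le e^{\ell_0}\mathbb E[R_T]$.

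For (a), take $\lambda=CB$ with $C$ large enough that the conclusion of (8) fails. Both hypotheses of (8) then fail, which is the claim.

For (b), suppose that $q_\pi(\ell)\le T^{3/2-\alpha}$ for some $1\le\ell\le\ln^2T$. For large $T$, this gives $w_{q_\pi}(x)\le x^2/\ell$ for all $x\ge T^{1/2-\alpha/4}$. Hence $\Phi_{\ell_0}(w_{q_\pi})\ge c\alpha\ell\sqrt T\ln T$. Theorem 3.1(b) now forces $\ell\le C(B/\alpha)\ln T$. The supposition therefore fails when $\ell$ is twice this value. $\square$

## 4 Conclusion

For the simple random walk and a known horizon, the inequality $\Phi_\ell(w_q)\le Cq(\ell)$ describes the achievable regret tails up to constants. At polynomially small failure probabilities, the exponent $5/6$ of [1] can be lowered to $1/2$ and no further. With an exponential tail, $T^{5/6}$ is the optimal order, and a waiting function with a square-root regime attains it. For all of these criteria, randomization and a longer memory gain at most a constant factor. We have not optimized the constants or the threshold on $T$, and we make no claim about other step laws, more arms, or an unknown horizon.

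## 5 Appendix

### 5.1 Missing Details on the Probing Cost

**Lemma 5.1.** *Let $w,w'$ be regular, $f(x):=x/w(x)$, $1\le u\le\ell\le\sqrt T$, and $s,b>0$.*

*(a) $\Phi_\ell(\min\{w,w'\})\le\Phi_\ell(w)+\Phi_\ell(w')$ and $\Phi_\ell(w)\le\sqrt{\ell/u}\,\Phi_u(w)$.*

*(b) If $f(x)\le s/\max\{x,b\}$ for all $x\ge1$, then $\Phi_\ell(w)\le4s\sqrt{T\ell}\ln(1+D_\ell/b)$. In particular, $\Phi_\ell(w_0)\le C\sqrt{T\ell}\ln^2T$.*

*(c) If $1\le b\le\sqrt{T\ell}$ and $f(x)\ge s/x$ for all $x\ge b$, then $\Phi_\ell(w)\ge\frac s2\sqrt{T\ell}\ln(1+D_\ell/b)$.*

*Proof.* Write $D=D_\ell$, so that $T=D\sqrt{T\ell}$.

(a) The first claim holds because a maximum of nonnegative numbers is at most their sum. For the second, note that $D\le D_u$, and that each point of $[D,\sqrt{T\ell}]$ is within a factor $\sqrt{\ell/u}$ of a point of $[D_u,\sqrt{Tu}]$. Now apply (1).

(b) We have

$$\sum_{x=1}^{\lfloor D\rfloor}\frac1{\max\{x,b\}}\le\int_0^D\frac{2\,dx}{x+b}=2\ln(1+D/b),\qquad \frac{D}{\max\{D,b\}}\le2\ln(1+D/b).$$

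For $w_0$, take $s=b=L$.

(c) Put $\phi:=\Phi_\ell(w)/(s\sqrt{T\ell})$. If $b\ge D$, evaluating the maximum at $x=b$ gives $\phi\ge D/b$. If $b<D$, evaluating it at $x=D$ and bounding the harmonic sum gives $\phi\ge1+\max\{0,\ln(D/(2b))\}$. In both cases $\ln(1+D/b)\le2\phi$. $\square$

**Lemma 5.2.** *Let $1\le\ell\le\sqrt T$ and $0<\kappa\le1$. Let $w$ be the infimum of $W_{v,r}$ over a nonempty family of pairs with $1\le v\le\ell$ and $r\ge\kappa G(v)$. Then $\Phi_\ell(w)\le CG(\ell)/\kappa$.*

*Proof.* For each pair,

$$\frac{x}{W_{v,r}(x)}\le\min\Big\{\frac{30v}{x},\ \sqrt{\frac{xv}{r}}\Big\}\le\Big(\frac{30v^2}{r}\Big)^{1/3},$$

by the geometric mean with weights $1/3$ and $2/3$. The inequality $\ln(1+a)\ge a/(1+a)$ gives

$$\frac{v^2}{G(v)}\le T^{-3/4}v^{3/2}\Big(1+\frac{T^{1/4}}v\Big)\le T^{-3/4}\big(\ell+T^{1/4}\big)^{3/2}.$$

Consequently

$$\frac x{w(x)}\le\frac{30\ell/\kappa}{\max\{x,b\}},\qquad\text{where } b:=\frac{\ell\,T^{1/4}}{\sqrt{\ell+T^{1/4}}}.$$

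With $a:=T^{1/4}/\ell$, we have $1+D_\ell/b=1+a\sqrt{1+a}\le(1+a)^2$. Apply Lemma 5.1(b). $\square$

### 5.2 Missing Details in the Lower Bound

Write $P_n(j):=\mathbb P(X_n=j)$. We use the classical estimates

$$P_n(j)\ge\frac{e^{-j^2/n}}{\sqrt{2n}}\quad(|j|\le n,\ j\equiv n\bmod2),\qquad P_{2m}(j)\le\frac1{\sqrt{2m}}.\tag{10}$$

The first follows from the Stirling bound $\binom nk\ge(2n)^{-1/2}2^{nH(k/n)}$, where $H$ is the binary entropy, and from bounding relative entropy by the $\chi^2$ divergence. The second is the usual bound on the central binomial coefficient.

**Lemma 5.3 (Area of a bridge).** *Let $y\ge1$ and let $h$ be even with $128y\le h\le y^2$. Let $(B_t)_{t=0}^h$ be a simple random walk bridge between integers $a,b\in[-3y,0]$ of equal parity. Then*

$$\mathbb P\Big(\sum_{t=1}^h(B_t)_+\ge hy\Big)\ge e^{-1600y^2/h}.$$

*Proof.* Put $m:=h/2\ge64y$. The interval $[7y,7y+4\sqrt m]$ contains at least $\sqrt m$ integers $z$ with the parity of $a+m$. Each is within distance $10y+4\sqrt m\le m$ of both $a$ and $b$. Summing $P_m(z-a)P_m(b-z)/P_{2m}(b-a)$ over these $z$ and using (10),

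$$\mathbb P(B_m\ge7y)\ge2^{-1/2}e^{-2(10y+4\sqrt m)^2/m}\ge2^{-1/2}e^{-800y^2/h-64}.$$

Condition on $B_m=z\ge7y$. The map $B_t\mapsto a+z-B_{m-t}$ preserves the law of the first half of the bridge. So with probability at least $1/2$,

$$\sum_{t=0}^mB_t\ge\frac{(m+1)(a+z)}2\ge hy.$$

Since $B_0\le0$, this implies the event in the statement. The numerical factors are absorbed using $y^2/h\ge1$. $\square$

**Lemma 5.4 (One long stretch).** *Let $2\le x\le T/20$. With probability at least $\exp(-C(T/x^2+x^2/T))$, there is a stretch at depth $x$ of length $\lfloor T/2\rfloor$ before which the walk never goes below $-3x$.*

*Proof.* Put $n:=\lfloor T/2\rfloor$. Summing (10) over $j\in[-2x-4\sqrt n,-2x]$ shows that the walk hits $-\lceil2x\rceil$ by time $n$ with probability at least $ce^{-8x^2/n}$.

Let $(S_t)$ be its displacement after the first such hit. Put $d:=\lfloor x\rfloor$, and let $\omega>0$ be the least number with $\cos(\omega d)=0$. The function $\cos(\omega j)$ vanishes at $\pm d$, and averaging it over one step multiplies it by $\cos\omega$. Hence

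$$\mathbb P\Big(\max_{t\le n}|S_t|<d\Big)\ge\mathbb E\Big[\cos(\omega S_n)\,\mathbb I\Big\{\max_{t\le n}|S_t|<d\Big\}\Big]=\cos^n\omega\ge e^{-CT/x^2}.$$

On this event the walk stays in $[-3x,-x]$ for $n$ steps. Multiply the two probabilities by the strong Markov property. The factor $c$ is absorbed because $T/x^2+x^2/T\ge2$. $\square$

**Lemma 5.5 (Stretches at all shallow depths).** *For $1\le u\le\sqrt T$, the shallow event of Section 3.3 has probability at least $e^{-u}/2$.*

*Proof.* Put $D:=D_u$, $d:=\lfloor D\rfloor$ and $m:=\lfloor T/(8D)\rfloor$. Then $m\ge T/(16D)\ge D/16$.

An excursion from zero reaches $\pm d$ with probability $1/d$. Let $J$ be the event that none of the first $m$ excursions does so. Then $\mathbb P(J)=(1-1/d)^m\ge e^{-u}$. Conditionally on $J$, these excursions are i.i.d.

An excursion stopped on reaching $\pm d$ has mean duration $d$. So, given $J$, each excursion has mean duration at most $d/(1-1/d)\le2d$. Since $2dm\le T/4$, Markov's inequality shows that all $m$ end by time $T$ with conditional probability at least $3/4$.

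Fix a power of four $x\in[4,\eta D]$. An excursion reaches $-2x$ with probability $1/(4x)$. By Kolmogorov's inequality, it then stays in $[-3x,-x]$ for $x^2/2$ steps with probability at least $1/2$. After that, it returns to zero before hitting $-d$ with probability at least $1-3x/d\ge1/2$. Thus, given $J$, each excursion contains a stretch at depth $x$ of length $x^2/2$ with probability at least $1/(16x)$.

By Chebyshev's inequality, the conditional probability that fewer than $m/(32x)$ excursions contain such a stretch is at most $64x/m$. The sum of these bounds over $x$ is at most $86\eta D/m<1/4$.

With conditional probability at least $1/2$, therefore, every $x$ has disjoint stretches within $[0,T]$ of total length at least $mx/64\ge\tau_x$. $\square$

### 5.3 Missing Details in Theorem 3.3

**Lemma 5.6.** *For every $\varepsilon\in(0,1)$, Shivgorithm has $\|\cdot\|_1\ge cT^{7/6}$.*

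*Proof.* Put $\rho:=2\ln(2/\varepsilon)$.

Suppose $\rho\ge T^{2/3}$, and apply Lemma 5.4 with $x=\sqrt T$. Its event has probability at least $e^{-C}$. On that event, every gap between probes that begins before the stretch ends has length at most $9T^{1/3}$. The stretch thus contains at least $cT^{2/3}$ probes, each costing at least $\sqrt T$. So the quantile at level $C+1$ is at least $cT^{7/6}$.

Suppose $\rho<T^{2/3}$, and apply Lemma 5.4 with $x=T^{5/6}$. Its event has probability at least $e^{-CT^{2/3}}$. A probe in the stretch is followed by a gap of at least $T$, so the stretch contains at most one probe. With $h:=2\lfloor T/20\rfloor$ and $y:=x$, the stretch contains at least two blocks, and one of them is exposed. Lemma 3.8 gives

$$\mathbb P\big(R_T\ge cT^{11/6}\big)\ge e^{-CT^{2/3}}.$$

Hence $\|\cdot\|_1\ge cT^{11/6-2/3}=cT^{7/6}$. $\square$
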